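\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}[section]
\def\E{\mathrm E}
\def\P{\Pr}
\def\d{\mathrm d}
\def\1{{\bf 1}}
\def\A{\mathcal A}
\def\F{\mathcal F}
\def\HH{\mathcal H}
\def\V{\mathcal V}
\def\eps{\varepsilon_{N,n}}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\sign}{sign}
\newcommand{\noi}{\noindent}

\begin{document}

\title{Minimal panel length for estimating the distribution of the autoregressive coefficient under a common shock with random loadings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the length $n$ that a panel of $N$ random-coefficient AR(1) series must have for the distribution function of the coefficient to be estimated as accurately as if the coefficients were observed, uniformly over a H\"older ball of exponent $\varrho\le1$. The innovations are $b_i\eta(t)+c_i\xi_i(t)$. The shocks have unknown sub-Gaussian laws, and the unobserved common shock $\eta$ has mass near zero. The random loadings are independent of the coefficients, $b_i^2+c_i^2$ is bounded away from $0$ and $\infty$, and $\P(|c_i|\le u)\asymp u^\kappa$ near zero with $\kappa\ge\varrho$. An estimator tuned to the constants in these assumptions has a Brownian bridge limit when $n\gg(\log N)^{4/\varrho}$ if $\kappa=\varrho$, and when $n\gg N^{1/\varrho-1/\kappa}(\log N)^{2/\kappa}$ if $\kappa>\varrho$. For Gaussian $\xi_i(t)$, a lower bound over all estimators shows that these conditions, including the logarithms, are necessary. For bounded densities, $b_i=1$ and $c_i$ uniform on $(0,1)$, the threshold is $\log^4N$, whereas without the common shock the length must be at least $N^{1-o(1)}$.
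\end{abstract}

\section{Introduction}

A standard model for a population of units with different degrees of persistence is the panel of stationary random-coefficient AR(1) processes
\begin{equation}\label{model}
X_i(t)=a_iX_i(t-1)+\zeta_i(t),\qquad \zeta_i(t)=b_i\eta(t)+c_i\xi_i(t),
\end{equation}
observed for $i=1,\dots,N$ and $t=1,\dots,n$. The shock $\eta$ is shared by all units, $\xi_i$ is idiosyncratic, and the random loadings $(b_i,c_i)$ are independent of $a_i\in(-1,1)$. The distribution function (d.f.) $G$ of $a_i$ governs the memory of the aggregated series \cite{Gr}. If the $a_i$ were observed, one would estimate it by $\widehat G_N(x):=N^{-1}\sum_{i}\1(a_i\le x)$. Then $N^{1/2}(\widehat G_N-G)$ would converge to the Brownian bridge $W_G$ with covariance $G(x\wedge y)-G(x)G(y)$.

Robinson \cite{Rob} estimated moments of $G$ from a panel, and Beran et al.\ \cite{BSG} treated a Beta family. Leipus, Philippe, Pilipauskait\.e and Surgailis \cite{LPPS} studied the nonparametric problem in model \eqref{model}, replacing each $a_i$ in $\widehat G_N$ by a sample autocorrelation. For $\varrho$-H\"older $G$ with $\E(1-|a_i|)^{-1}<\infty$, and shocks with $2p\ge4$ moments, they obtained the limit $W_G$ when
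\begin{equation}\label{old}
n\gg N^{1/\varrho+1/p}.
\end{equation}
The series must therefore be longer than they are numerous. The common shock is a nuisance in \cite{LPPS}: it leads to stronger conditions for density estimation, and it distorts the size of the Kolmogorov--Smirnov test in simulations. The later work \cite{LPPS2} on the tail of $G$ also needs long panels. Okui and Yanagi \cite{OY} and Jochmans and Weidner \cite{JW} studied such empirical d.f.s for independent units. The bias corrections in \cite{JW} allow $n\gg N^{1/4}$ when the density has several derivatives. Identification and estimation in related models with fixed $n$ are discussed in \cite{SLN,TY}. We know of no earlier work that finds the minimal length of a panel with random loadings on a common shock.

We show that the common shock can reduce the required length from a power of $N$ to a power of $\log N$. The gain depends on the exponent $\kappa$ in $\P(|c_i|\le u)\asymp u^\kappa$, $u\to0$. Put
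\begin{equation}\label{rate}
n_*:=\begin{cases}(\log N)^{4/\varrho},&\kappa=\varrho,\\ N^{1/\varrho-1/\kappa}(\log N)^{2/\kappa},&\kappa>\varrho,\end{cases}
\qquad
\eps:=\begin{cases}\dfrac{\log N}{N^{1/2}n^{\varrho/4}},&\kappa=\varrho,\\[3mm]
\Big(\dfrac{\log N}{Nn^{\kappa/2}}\Big)^{\varrho/(\varrho+\kappa)},&\kappa>\varrho.\end{cases}
\end{equation}
In both cases $N^{1/2}\eps=(n_*/n)^{\kappa\varrho/(2\kappa+2\varrho)}$. Suppose that the shocks are sub-Gaussian, $\eta$ has mass near zero, and $b_i^2+c_i^2$ is bounded away from $0$ and $\infty$ (Assumptions A$_1$--A$_4$ below). For $\log^2N\ll n\le N^{1/\varrho}$ we construct an estimator within uniform distance $O_{\rm p}(\eps)$ of $\widehat G_N$. It uses the constants in the assumptions, but not the laws of the shocks or the loadings. For Gaussian $\xi_i$ we prove that no estimator of $G$ has worst-case error $o_{\rm p}(\eps)$, even if $\eta$ and all loadings are revealed. In that case a Brownian bridge limit, uniform over the H\"older ball, is attainable \emph{if and only if} $n/n_*\to\infty$.

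For example, take Gaussian shocks and bounded densities ($\varrho=1$). If $b_i=1$ and $c_i$ is uniform on $(0,1)$, or if $(b_i,c_i)$ is uniform on the unit circle, then $n_*=\log^4N$. If $b_i$ is uniform on $(0,1)$ and $c_i=(1-b_i^2)^{1/2}$, then $n_*=N^{1/2}\log N$. If $b_i=0$, the exponent $1/\varrho$ in \eqref{old} cannot be lowered (Remark \ref{r:none}).

The reason for the gain is that a few units with very small $c_i$ reveal $\eta$. After that, unit $i$ determines $a_i$ to within about $|c_i|n^{-1/2}$. The accurate units form a representative subsample, so they can be used to learn the fine structure of $G$. Delaigle and Meister \cite{DM} showed that a minority of accurate observations improves deconvolution rates when the error laws are known; see also Lee and Kennedy \cite{LK} for binomial mixtures. Here the error laws are unknown and depend on $a_i$, and the accurate units have to be found from the data. Moreover, a bias of order $n^{-k}$ is too large for every fixed $k$ when $n$ is polylogarithmic. We therefore select units by a statistic of their innovations, which is exactly independent of $a_i$. This statistic is unobservable, and we estimate the resulting selection weight almost without bias.

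Several tools are borrowed. Nearly noiseless pairs are detected by the cross-relation idea of blind channel identification \cite{XLTK}. The weights in Section 3 are in the spirit of sequential estimation \cite{BK} and decorrelation \cite{DMST}. For unbiased estimation by Taylor series see \cite{BCG}. The telescoping sum in Section 4 follows multilevel Monte Carlo \cite{GNR}, and it is combined with a median of means \cite{LM}. The lower bound uses the usual $\chi^2$ method for mixtures \cite{Ts}.

Section 2 states the assumptions and recovers the common shock. Section 3 estimates smooth functions of a single coefficient. Sections 4 and 5 prove the upper and lower bounds. Section 6 deduces the minimal length and its consequences for goodness-of-fit testing. Auxiliary results are proved in the Appendix.

Below, $C$ denotes positive constants depending only on the parameters $\varrho,L,\kappa,Q$ of the assumptions, and $N$ is large. We write $\|\cdot\|$ for the supremum norm, $\Rightarrow$ for weak convergence in that norm, and $\ave$ for an arithmetic mean. An event is \emph{negligible} if its probability is $O(N^{-k})$ for every $k$. Undefined statistics are set to zero.

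\section{Estimation of the common shock}

Fix $0<\varrho\le1$, $\kappa\ge\varrho$ and $L,Q>1$. Let $\HH$ be the class of d.f.s with $G(-1)=0$, $G(1)=1$ and $|G(x)-G(y)|\le L|x-y|^\varrho$. We consider the stationary solution $X_i(t)=\sum_{k\ge0}a_i^k\zeta_i(t-k)$ of \eqref{model} under the following conditions.

\smallskip
\noi{\bf Assumption A$_1$}\ \ Each of the families $\{\eta(t)\}$ and $\{\xi_i(t)\}$ is i.i.d.\ with mean $0$ and variance $1$. Moreover, $\E e^{\eta(0)^2/Q}\le2$, $\E e^{\xi_1(0)^2/Q}\le2$, and $\P(|\eta(0)|\le u)\ge u/Q$ for $0<u\le1$.

\smallskip
\noi{\bf Assumption A$_2$}\ \ The $(b_i,c_i)$ are i.i.d., $Q^{-1}\le b_i^2+c_i^2\le Q$, and
$Q^{-1}u^\kappa\le\P(|c_i|\le u)\le Qu^\kappa$ for $0<u\le1$.

\smallskip
\noi{\bf Assumption A$_3$}\ \ The $a_i$ are i.i.d.\ with d.f.\ $G\in\HH$.

\smallskip
\noi{\bf Assumption A$_4$}\ \ The families $\{\eta(t)\}$, $\{\xi_i(t)\}$, $\{(b_i,c_i)\}$ and $\{a_i\}$ are independent.

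\smallskip
The support of $G$ may reach $\pm1$, so long memory is allowed. In Sections 2--4 we assume A$_1$--A$_4$ and
\begin{equation}\label{range}
n/\log^2N\to\infty,\qquad n\le N^{1/\varrho}.
\end{equation}
All bounds there are uniform over the laws satisfying A$_1$--A$_4$. Set
\begin{gather*}
\ell:=\lceil\log N\rceil,\qquad m:=\lfloor n/3\rfloor,\qquad g:=2\lceil8\ell/\varrho\rceil+1,\qquad M:=\lfloor N/(3g)\rfloor\asymp N/\ell,\\
\nu_0:=(\ell^2/N)^{1/\kappa},\qquad \nu:=\ell^3\nu_0,\qquad \beta:=\ell^2\nu n^{-1/2}.
\end{gather*}
Our preliminary estimator is $\widehat a_i:=\sum_{t=2}^mX_i(t)X_i(t-1)/\sum_{t=2}^mX_i(t-1)^2$.

\begin{prop}\label{p:ls}
For $0<\tau\le1$ we have $\P(|\widehat a_i-a_i|>\tau)\le Ce^{-n\tau^2/C}$.
\end{prop}

Let $S_1,S_2$ be disjoint sets of $M$ units each. For $t\ge m$, let $\A_t$ be the $\sigma$-field generated by the whole sequence $\eta$, the coefficients and loadings in $S_1\cup S_2$, all idiosyncratic shocks in $S_2$, and the idiosyncratic shocks in $S_1$ up to time $t$. We construct two proxies for $\eta$. One will be used to choose time points, and the other to eliminate the common shock at those points.

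\begin{prop}\label{p:proxy}
There are statistics $\eta'(t),\eta''(t)$, $m<t\le n$, of the series in $S_1\cup S_2$, random variables $b',b''$, an $(\A_t)$-adapted sequence $\Delta(t)$ and an event $\Omega\in\A_m$ with the following properties.
\begin{itemize}
\item[(a)] $\eta''$, $b'$ and $b''$ are $\A_m$-measurable, and $\P(\Omega)\to1$.
\item[(b)] With probability tending to one, $\eta'(t)=b'\eta(t)+\Delta(t)$ for all $m<t\le n$.
\item[(c)] On $\Omega$ we have $b'^2,b''^2\in[1/(2Q),Q]$ and, for $m<t\le n$,
$$|\eta''(t)-b''\eta(t)|\le\nu,\qquad|\Delta(t)|\le\nu,\qquad|\E[\Delta(t)\mid\A_{t-1}]|\le\nu n^{-1/2}.$$
\end{itemize}
\end{prop}

Both propositions are proved in the Appendix. In view of (b), we replace $\eta'$ by $b'\eta+\Delta$ in the analysis. By \emph{shrinking} $\Omega$ we mean intersecting it with an $\A_m$-measurable event whose probability tends to one.

\section{Estimation of functions of the autoregressive coefficient}

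Fix a unit outside $S_1\cup S_2$ and omit its index. The construction uses small positive constants $q_0,q_2,q_3,\theta,\gamma,\lambda$, which are chosen in the proof of Proposition \ref{p:Y}.

Cut $(2m,n]$ into consecutive quadruples of integers, discarding any remainder. Call $\{t,\dots,t+3\}$ \emph{usable} if, for both $s=t$ and $s=t+2$,
$$|\eta''(s)|\le\theta,\qquad q_0\le|\eta''(s+1)|\le1/q_0.$$
These two values of $s$ are its \emph{steps}. At a step $s$ put
\begin{gather*}
U_s:=\eta'(s+1)X(s)-\eta'(s)X(s+1),\qquad V_s:=\eta'(s+1)X(s-1)-\eta'(s)X(s),\\
I_s:=\sign(\eta'(s+1))\,\1(|X(s-1)|\ge q_2)/X(s-1).
\end{gather*}
Given a run of $r$ successive usable quadruples, start with $D=\lambda r$. At each step, in time order, set $v_s:=\gamma I_s\tanh(D/2)$ and then replace $D$ by $D-v_sV_s$. The output of the run is
$$Y:=(\lambda r)^{-1}\sum_sv_sU_s.$$
Let $Y_0,\dots,Y_\ell$ be the outputs of successive disjoint runs of lengths
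$$r_k:=\big\lfloor\tfrac14q_3n\{(k+1)^{-3/2}+(\ell+1)^{-1}\}\big\rfloor,\qquad0\le k\le\ell.$$
Note that $\sum_kr_k\le q_3n$. Let $\F_{-1}:=\A_n\vee\sigma(a,b,c,\xi(t),t\le2m)$. For $k\ge0$, let $\F_k$ contain in addition the $\xi(t)$ up to the end of run $k$.

\begin{prop}\label{p:Y}
The constants can be chosen so that the following holds after shrinking $\Omega$ and changing the $Y_k$ on a negligible event. On $\Omega$ we have $Y_k=a+Z_k+\beta_k$, where $Z_k,\beta_k$ are $\F_k$-measurable and
$$|\beta_k|\le\beta,\qquad\E[Z_k\mid\F_{k-1}]=0,\qquad\E[e^{yZ_k}\mid\F_{k-1}]\le\exp\{Cy^2c^2(k+1)^{3/2}/n\},\quad y\in\mathbb R.$$
\end{prop}

\noi{\sc Proof.} By A$_1$ and the Paley--Zygmund inequality, $\P(1/2\le|\eta(0)|\le C)\ge1/C$ for some $C$. Choose $q_0$ so that, on $\Omega$, these bounds on $|\eta(t)|$ imply $q_0\le|\eta''(t)|\le1/q_0$. Also, $|\eta(t)|\le\theta/(2\sqrt Q)$ implies $|\eta''(t)|\le\theta$. By Hoeffding's inequality, for each $\theta$ there is $q_3$ such that, after shrinking $\Omega$, at least $q_3n$ quadruples are usable. At every step,
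$$|\eta(s)|,|\eta'(s)|\le C\theta,\qquad|\eta(s+1)|,|\eta'(s+1)|\in[q_1,1/q_1],$$
where $C$ and $q_1>0$ do not depend on $\theta$.

We first show that $D$ is driven to zero. Condition on $\A_n$ and $(a,b,c)$. For a usable quadruple starting at $t$, the variable $a\zeta(t)+\zeta(t+1)$ is independent of the past. For all small $\theta$, its second moment is at least $b^2q_1^2/4+c^2$ and its fourth moment is bounded. So we can choose $q_2$, not depending on $\theta$, such that its modulus is at least $2q_2$ with probability at least $q_2$. Call a step \emph{active} if $I_s\ne0$. We have
$$X(t+1)=a^2X(t-1)+a\zeta(t)+\zeta(t+1).$$
Hence, if the first step is inactive, the second is active with conditional probability at least $q_2$.

At an active step,
$$\Gamma_s:=I_sV_s=|\eta'(s+1)|-\sign(\eta'(s+1))\,\eta'(s)\{a+\zeta(s)/X(s-1)\}.$$
Thus $|\Gamma_s|\le C(1+|\xi(s)|)$. Fix $\theta$ so small that the mean of $\Gamma_s$ given the past is at least $q_1/2$.

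Let $\Phi(D):=\cosh D-1$. Then $\sinh D\tanh(D/2)=\Phi(D)$ and $\cosh D\tanh^2(D/2)\le\Phi(D)$, so Taylor's formula gives
$$\Phi(D-v_sV_s)\le\Phi(D)\big(1-\gamma\Gamma_s+\tfrac12\gamma^2\Gamma_s^2e^{\gamma|\Gamma_s|}\big).$$
Fix $\gamma$ so small that the last factor has conditional mean at most $1-\gamma q_1/4$ at an active step. An inactive step leaves $D$ unchanged. Each quadruple therefore multiplies $\E\Phi(D)$ by at most $1-\gamma q_1q_2/4=:e^{-2\lambda}$, which defines $\lambda$. The final value satisfies
$$\E D_{\rm end}^2\le2\E\Phi(D_{\rm end})\le2e^{-2\lambda r}\Phi(\lambda r)\le2e^{-\lambda r}.$$
By \eqref{range}, $r_k/\ell\ge n/(C\ell^2)\to\infty$ and $\beta\ge N^{-C}$. Hence the event $|D_{\rm end}|>\beta/2$ is negligible for every run.

Since $\sum_sv_sV_s=\lambda r-D_{\rm end}$, the model equation gives
\begin{align*}
Y-a={}&\frac c{\lambda r}\sum_sv_s\{\eta'(s+1)\xi(s)-\eta'(s)\xi(s+1)\}\\
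&+\frac b{\lambda r}\sum_sv_s\{\Delta(s+1)\eta(s)-\Delta(s)\eta(s+1)\}-\frac{aD_{\rm end}}{\lambda r}.
\end{align*}
Let $Z_k$ be the first term for run $k$. Given $\F_{k-1}$, the sum is a martingale with sub-Gaussian increments, because $|v_s|\le\gamma/q_2$. This gives the stated properties of $Z_k$.

For the second term use the filtration $\A_t\vee\sigma(a,b,c,\xi(t'),t'\le t)$. On $\Omega$ the sign of $\eta'(s+1)$ is that of $b'\eta(s+1)$, so $v_s$ is known at time $s-1$. By Proposition \ref{p:proxy}(c), the summands are bounded by $C\nu$ and their conditional means by $C\nu n^{-1/2}$. By Azuma's inequality, outside a negligible event the second term has modulus at most
$$C\nu\ell r^{-1/2}\le C\nu\ell^{3/2}n^{-1/2}\le\beta/2.$$
Define $\beta_k$ as the sum of the last two terms if this sum has modulus at most $\beta$, and as zero otherwise. \hfill$\Box$

\medskip
For $F\in C^{\ell+1}(\mathbb R)$ we estimate $F(a)$ by
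$$T[F]:=\sum_{k=0}^\ell\frac{F^{(k)}(Y_0)}{k!}\,\Pi_k,\qquad\Pi_k:=\prod_{i=1}^k(Y_i-Y_0).$$
The map $T$ is linear and $T[1]=1$.

\begin{prop}\label{p:T}
Let $C_1:=10\sqrt Q$ and $\beta\le h\le1$. Let the function $F$ and the number $A\ge0$ be $\F_{-1}$-measurable, with
$$|F^{(k)}(y)|\le A(C_1/h)^ke^{C_1|y-a|/h},\qquad y\in\mathbb R,\quad0\le k\le\ell+1.$$
Then, on $\Omega\cap\{|c|\le C_1h\sqrt n\}$,
$$\E[T[F]^2\mid\F_{-1}]\le CA^2,\qquad|\E[T[F]\mid\F_{-1}]-F(a)|\le CA\beta/h.$$
\end{prop}

\noi{\sc Proof.} Put $z:=|Y_0-a|/h$. By Proposition \ref{p:Y}, $\E[e^{yz}\mid\F_{-1}]$ is bounded for each fixed $y$. Also $\E[(Y_i-Y_0)^2\mid\F_{i-1}]\le h^2(z+Ck^{3/4})^2$ for $1\le i\le k$. Successive conditioning gives
$$\E[\Pi_k^2\mid\F_0]^{1/2}\le h^k(z+Ck^{3/4})^k.$$
Furthermore,
\begin{equation}\label{series}
\sum_{k\ge0}\frac{C_1^k}{k!}(z+Ck^{3/4})^k\le e^{2C_1z}+\sum_{k\ge0}\frac{(2CC_1k^{3/4})^k}{k!}\le Ce^{2C_1z}.
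\end{equation}
The first claim follows by Minkowski's inequality.

For the second claim, use the identity $\Pi_k-(a-Y_0)^k=\sum_{i=1}^k\Pi_{i-1}(Y_i-a)(a-Y_0)^{k-i}$. Given $\F_0$, the right side has mean of modulus at most $k\beta h^{k-1}\{z+C(k-1)^{3/4}\}^{k-1}$. By \eqref{series}, $\E[T[F]\mid\F_0]$ differs by at most $CA(\beta/h)e^{3C_1z}$ from the Taylor polynomial of $F$ at $Y_0$, evaluated at $a$. For any $y\ge1$, the Taylor remainder is at most
$$Ae^{C_1z}(C_1z)^{\ell+1}/(\ell+1)!\le Ay^{-\ell}e^{(1+y)C_1z}.$$
Choose a constant $y$ with $y^{-\ell}\le\beta$, and integrate over $z$. \hfill$\Box$

\section{Asymptotics of the corrected empirical distribution function}

Put $u_j:=2^{-j}$ and $h_j:=u_jn^{-1/2}$. Units with $|c|$ of order at most $u_j$ will be used to estimate the features of $G$ at scale $h_j$. Let $J$ be the largest integer with $Mu_J^\kappa h_J^\varrho\ge1$, and let
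$$\V:=\sum_{j=0}^Ju_j^{-\kappa}h_j^\varrho=n^{-\varrho/2}\sum_{j=0}^J2^{j(\kappa-\varrho)}.$$
We have $2^{J(\kappa+\varrho)}\asymp Mn^{-\varrho/2}$ and $u_J\ge N^{-1/(\kappa+\varrho)}$. Together with \eqref{range}, this gives
\begin{equation}\label{facts}
J\asymp\ell,\qquad\V/M\asymp\eps^2,\qquad M^{-1}\le h_J^\varrho\le C\eps,\qquad\nu/u_J\le\beta/h_J\le N^{-1/C}.
\end{equation}

Units are selected using the middle third of the sample. Cut $(m,2m]$ into quadruples $\{t+1,\dots,t+4\}$. For each one choose, as a function of $\eta''$, a unit vector of the form $e=(e_1,e_2,-e_1,-e_2)$ with $\sum_{k=1}^4e_k\eta''(t+k)=0$. Averaging over the quadruples, define
$$R(y):=\ave\Big(\sum_{k=1}^4e_k\{X(t+k)-yX(t+k-1)\}\Big)^2,\qquad\omega_j(y):=\psi(R(y)/u_j^2).$$
Here $\psi$ is the convolution of $\1_{(-\infty,1]}$ with $\ell+2$ uniform densities on $[0,1/(\ell+2)]$. Thus $\psi\in C^{\ell+1}$, $\psi=1$ on $(-\infty,1]$, $\psi=0$ on $[2,\infty)$, and $\|\psi^{(k)}\|\le(C\ell)^k$ for $k\le\ell+1$. The function $\omega_j$ is observable, and its value at the true $a$ depends on the unit only through $\zeta$.

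\begin{lemma}\label{l:sel}
After shrinking $\Omega$, there are $\F_{-1}$-measurable functions $\bar\omega_j$ and $\A_n$-measurable numbers $\pi_j$, $1\le j\le J$, with the following properties on $\Omega$. The $\pi_j$ are the same for all units outside $S_1\cup S_2$.
\begin{itemize}
\item[(a)] Outside a negligible event, $T[f\omega_j]=T[f\bar\omega_j]$ for all $j$ and all smooth $f$.
\item[(b)] $\|\bar\omega_j^{(k)}\|\le h_j^{-k}\1(|c|\le10u_j)$ for $0\le k\le\ell+1$.
\item[(c)] $\pi_j\ge u_j^\kappa/C$, and $|\pi_j^{-1}\E[f(a)\bar\omega_j(a)\mid\A_n]-\int f\,\d G|\le CN^{-2}\|f\|$ for bounded measurable $f$.
\end{itemize}
\end{lemma}

\noi{\sc Proof.} Let $\mathcal E$ be the event that $1/4\le\ave(\sum_ke_k\xi(t+k))^2\le4$ and that the constant $R''$ is at most $C$. The first condition fails on a negligible event, by Bernstein's inequality given $\A_n$. For the second, the form of $e$ bounds $R''$ by a multiple of the time average of $(X(t)-X(t-2))^2$. The absolute values of the coefficients of $(1-z^2)/(1-az)$ sum to $2(1+|a|)\le4$. Lemma \ref{l:hw} therefore applies uniformly in $a\in(-1,1)$, and $\mathcal E^c$ is negligible. By Markov's inequality we may shrink $\Omega$ so that $\P(\mathcal E^c\mid\A_n)=\P(\mathcal E^c\mid\A_m)\le N^{-3}$ on it.

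On $\Omega$ we have $|\sum_ke_k\eta(t+k)|\le C\nu$. So on $\Omega\cap\mathcal E$ the function $\sqrt R$ is $C$-Lipschitz, and
\begin{equation}\label{Ra}
|c|/2-C\nu\le\sqrt{R(a)}\le2|c|+C\nu.
\end{equation}
Define $\bar\omega_j:=\omega_j\1_{\mathcal E}\1(|c|\le10u_j)$ and $\pi_j:=\E[\omega_j(a)\mid\A_n]$.

(a) By Proposition \ref{p:Y}, the event $C|Z_0|>|c|/4$ is negligible. Off this event and on $\mathcal E$, if $|c|>10u_j$, then $\sqrt{R(Y_0)}\ge|c|/4-C\nu-C\beta>2u_j$. Hence $\omega_j$ vanishes near $Y_0$, and both sides are zero. If $|c|\le10u_j$, the two functions coincide on $\mathcal E$.

(b) All derivatives vanish where $R>2u_j^2$. Elsewhere $|R'|\le Cu_j$ on $\mathcal E$. Since $R$ is quadratic,
$$\omega_j^{(k)}=\sum_{i\le k/2}\frac{k!}{i!(k-2i)!}\,\psi^{(k-i)}(R/u_j^2)\Big(\frac{R'}{u_j^2}\Big)^{k-2i}\Big(\frac{R''}{2u_j^2}\Big)^i.$$
The combinatorial factor is at most $2^kk^i$. Thus $|\omega_j^{(k)}|\le(C\ell/u_j)^k\le h_j^{-k}$, by \eqref{range}.

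(c) The variable $\omega_j(a)$ is a function of $\zeta$ and $\eta''$, and $a$ is independent of $\sigma(\zeta)\vee\A_n$. Hence
$$\E[f(a)\omega_j(a)\mid\A_n]=\pi_j\int f\,\d G.$$
By \eqref{Ra}, on $\mathcal E$ we have $\bar\omega_j(a)=\omega_j(a)$, and this value is $1$ when $|c|\le u_j/3$. Both assertions now follow from A$_2$, the bound on $\P(\mathcal E^c\mid\A_n)$, and $u_j^\kappa\ge1/N$. \hfill$\Box$

\medskip
Let $H(z):=\int_{-\infty}^zH'(y)\,\d y$, where $H'$ has integral one and a smooth even Fourier transform supported in $[-1,1]$. For fixed $x$ put
$$f_0(y):=H\Big(\frac{x-y}{h_0}\Big),\qquad f_j(y):=H\Big(\frac{x-y}{h_j}\Big)-H\Big(\frac{x-y}{h_{j-1}}\Big),\quad1\le j\le J.$$
Form $g$ disjoint groups of units, each consisting of three sets $S_1,S_2,S$ of size $M$. In each group, compute the proxies from $S_1\cup S_2$, and then compute
$$\widehat B(x):=\ave_S\{T[f_0]-\1(\widehat a\le x)\}+\sum_{j=1}^J\frac{\ave_ST[f_j\omega_j]}{\ave_ST[\omega_j]}.$$
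At the multiples $x\in[-1,1]$ of $1/\lceil N^{1/\varrho}\rceil$, define
\begin{equation}\label{est}
\widetilde G_{N,n}(x):=\frac1N\sum_{i=1}^N\1(\widehat a_i\le x)+\{\text{median of the $g$ values of }\widehat B(x)\}.
\end{equation}
Extend $\widetilde G_{N,n}$ from this grid as a right-continuous step function.

\begin{thm}\label{t:up}
Let A$_1$--A$_4$ and \eqref{range} hold. There is $C$ such that, uniformly over all laws satisfying A$_1$--A$_4$,
$$\P\big(\|\widetilde G_{N,n}-\widehat G_N\|>C\eps\big)\to0.$$
\end{thm}

\noi{\sc Proof.} Let $d_i(x):=\1(a_i\le x)-\1(\widehat a_i\le x)$ and $d(x):=\E[d_i(x)\mid\eta]$. Let $\Omega_0$ be the event that $\P(|\widehat a_1-a_1|>\ell n^{-1/2}\mid\eta)\le n^{-1/2}$. Proposition \ref{p:ls} gives $\P(\Omega_0)\to1$. On $\Omega_0$, by A$_3$ and \eqref{facts},
\begin{equation}\label{di}
\sup_x\E[d_i(x)^2\mid\eta]\le C\ell n^{-\varrho/2}\le C\V.
\end{equation}

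We show that a single group estimates $d(x)$ to within $C\eps$ with probability at least $3/4$. For all units in $S$, make the changes of Proposition \ref{p:Y} and replace $\omega_j$ by $\bar\omega_j$. Let $\Omega_1$ be the event that $\Omega$ holds and that these changes, and the replacement of $\eta'$, have no effect on the function $\widehat B$. It does not depend on $x$, and $\P(\Omega_1)\to1$.

Fix $x$, work on $\Omega\cap\Omega_0$, and write $\E'$ for expectation given $\A_n$. Under this conditioning the units of $S$ are i.i.d. Let $w_j(y):=(1+|y-x|/h_j)^{-2}$. Summing over intervals of length $h_j$ gives $\int w_j\,\d G\le Ch_j^\varrho$. Also $w_j(y)\le w_j(a)e^{2|y-a|/h_j}$.

The functions $H'$ and $H(z)-H(z/2)$ have smooth Fourier transforms supported in $[-1,1]$. Two integrations by parts give
$$|f_j^{(k)}(y)|\le C(k+1)^2h_j^{-k}w_j(y),\qquad(j,k)\ne(0,0).$$
In addition, $|H(z)-\1(z\ge0)|\le C(1+|z|)^{-2}$. Write $\1_j:=\1(|c|\le10u_j)$ for $j\ge1$, and $\1_0:=1$. By Lemma \ref{l:sel}(b) and Leibniz's rule, Proposition \ref{p:T} applies with $h=h_j$ in three cases:
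\begin{itemize}
\item to $F=f_0-\1(a\le x)$, with $j=0$ and $A=Cw_0(a)$;
\item to $F=f_j\bar\omega_j$, with $A=C\1_jw_j(a)$;
\item to $F=\bar\omega_j$, with $A=\1_j$.
\end{itemize}
In the last two cases $F\equiv0$ when $|c|>10u_j$.

Consider
$$\Xi:=T[f_0]-\1(a\le x)+\sum_{j=1}^J\pi_j^{-1}T[f_j\bar\omega_j].$$
Since $\sum_{j=0}^Jf_j(y)=H((x-y)/h_J)$, Lemma \ref{l:sel}(c) and \eqref{facts} yield
\begin{equation}\label{mean}
|\E'\Xi|\le Ch_J^\varrho+C\sum_{j=0}^J(\beta h_j^{\varrho-1}+N^{-2})\le C\eps.
\end{equation}
By Minkowski's inequality, $\E[\Xi^2\mid\F_{-1}]^{1/2}\le C\sum_ju_j^{-\kappa}\1_jw_j(a)$. The independence of $a$ and $c$ gives $\E'[\1_jw_j(a)]\le Cu_j^\kappa h_j^\varrho$. Therefore
\begin{equation}\label{var}
\E'\Xi^2\le C\sum_{0\le i\le j\le J}u_i^{-\kappa}u_j^{-\kappa}\E'[\1_jw_j(a)]\le C\sum_{0\le i\le j\le J}u_i^{-\kappa}h_j^\varrho\le C\V.
\end{equation}

Put $P_j:=\pi_j^{-1}\ave_ST[f_j\bar\omega_j]$ and $p_j:=\pi_j^{-1}\ave_ST[\bar\omega_j]$. Then
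\begin{equation}\label{dec}
\widehat B(x)=\ave_Sd_i(x)+\ave_S\Xi+\sum_{j=1}^JP_j(p_j^{-1}-1).
\end{equation}
Because $Mu_j^\kappa h_j^\varrho\ge1$, the same moment bounds give
\begin{gather*}
\E'P_j^2\le Ch_j^{2\varrho}+Ch_j^\varrho/(Mu_j^\kappa)\le Ch_j^{2\varrho},\\
\E'(p_j-1)^2\le C\{(Mu_j^\kappa)^{-1}+(\beta/h_j)^2+N^{-4}\}.
\end{gather*}
The last bounds sum to $o(1)$ over $j$. So $\min_jp_j\ge1/2$ with conditional probability tending to one. In that case the last sum in \eqref{dec} has modulus at most $2\sum_j|P_j||p_j-1|$. By the Cauchy--Schwarz inequality,
$$\E'\sum_j|P_j||p_j-1|\le C\Big(\sum_jh_j^\varrho\Big)^{1/2}\Big(\frac{\V}M\Big)^{1/2}+C\sum_j(\beta h_j^{\varrho-1}+N^{-2})\le C\eps.$$
Combine this with \eqref{di}--\eqref{dec} and the inequalities of Markov and Chebyshev. For a large enough $C$, the original statistic satisfies on $\Omega_0$
$$\sup_x\P(|\widehat B(x)-d(x)|>C\eps\mid\eta)\le1/8+\P(\Omega_1^c\mid\eta).$$
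The right side is at most $1/4$ with probability tending to one.

Given such an $\eta$, the groups are i.i.d. By Hoeffding's inequality, the median in \eqref{est} is within $C\eps$ of $d(x)$, except with probability $e^{-g/8}\le N^{-2/\varrho}$. By \eqref{di} and Bernstein's inequality,
$$\Big|N^{-1}\sum_{i=1}^Nd_i(x)-d(x)\Big|\le C\{(\V\ell/N)^{1/2}+\ell/N\}\le C\eps,$$
except with probability $2N^{-2/\varrho}$. A union bound gives $|\widetilde G_{N,n}-\widehat G_N|\le C\eps$ at all $O(N^{1/\varrho})$ grid points, with probability tending to one.

Finally, every grid cell has $G$-mass at most $L/N$. With probability tending to one, no cell contains more than $C\ell$ of the $a_i$. Since $\ell/N\le C\eps$, the bound extends to $[-1,1]$. \hfill$\Box$

\section{A lower bound for all estimators}

Fix the laws of the shocks and the loadings, and write $\P_G$ for the law of the panel.

\begin{thm}\label{t:low}
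Let A$_1$--A$_4$ hold with standard normal $\xi_i(t)$, and let $N,n\to\infty$. There are integers $K\to\infty$ and d.f.s $G_0,\dots,G_K\in\HH$, depending on $N$ and $n$, such that:
\begin{itemize}
\item[(a)] for $k\ge1$, $G_k-G_0$ vanishes outside an interval of length $1/K$, and $\|G_k-G_0\|\ge\eps/C$;
\item[(b)] $\max_k\|G_k-G_\infty\|\to0$ for a fixed $G_\infty\in\HH$;
\item[(c)] the total variation distance between $\P_{G_0}$ and $K^{-1}\sum_{k=1}^K\P_{G_k}$ tends to zero, even if $\eta$ and all $(b_i,c_i)$ are observed as well.
\end{itemize}
Consequently, every sequence of estimators $\check G$ satisfies
$$\liminf\ \sup_{G\in\HH}\P_G\big(\|\check G-G\|\ge\eps/(2C)\big)\ge1/2.$$
\end{thm}

\noi{\sc Proof.} Let $\mu$ have density $\frac\varrho2|z|^{\varrho-1}$ on $[-1,1]$. Divide $[1/4,1/2]$ into $K$ equal cells with centres $x_k$, and put $h:=K^{-1/\varrho}/8$. Let $s$ be a function on $[-1,1]$ with $|s|\le1$ and $\int s\,\d\mu=0$; both $K$ and $s$ are specified below. Let $\mu_k$ and $\mu_k^s$ be the images of $\mu$ and $s\,\d\mu$ under $z\mapsto x_k+hz$. They are carried by the $k$th cell. Identifying d.f.s with measures, define
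\begin{equation}\label{Gk}
G_0:=(1-\lambda_0)G_*+\frac{\lambda_0}K\sum_{k=1}^K\mu_k,\qquad G_k:=G_0+\frac{\lambda_0}K\mu_k^s,
\end{equation}
where $G_*$ is uniform on $[-1/2,1/2]$.

An interval of length $t\le2$ contains at most $4Kt$ cells and overlaps at most two others. Its mass under $K^{-1}\sum_k\mu_k$ is at most $4t+2K^{-1}(t/h)^\varrho\le24t^\varrho$. So all $G_k$ belong to $\HH$ once we fix $\lambda_0\in(0,1)$ with $1+48\lambda_0\le L$. Property (b) and the first part of (a) hold whenever $K\to\infty$.

Reveal $\eta$, the loadings, and the label in $\{0,\dots,K\}$ of the mixture component from which each $a_i$ was drawn. The label has the same law under all hypotheses. Put $\bar\eta(t):=\sum_{j\ge0}(3/4)^j|\eta(t-j)|$. Since $\E\bar\eta(t)^2\le16$, the ergodic theorem shows that it suffices to prove (c) conditionally on $\eta$, uniformly over those $\eta$ with
\begin{equation}\label{eta}
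n^{-1}\sum_{t=1}^n\bar\eta(t)^2\le17.
\end{equation}

Let $p_a$ be the density of $(X(1),\dots,X(n))$ given $a,b,c,\eta$. Define the seminorm $\chi_k$ by
$$\chi_k(f)^2:=\int_{\mathbb R^n}\frac{\big(\int p_{x_k+hz}f(z)\,\d\mu(z)\big)^2}{\int p_{x_k+hz}\,\d\mu(z)}.$$
The likelihood ratio of $G_k$ to $G_0$ for one unit is $1+e_k$. Here $e_k$ has mean zero, vanishes unless the label is $k$, and has second moment $\lambda_0K^{-1}\E\chi_k(s)^2$, the expectation being over $(b,c)$. In particular $e_ke_{k'}=0$ for $k\ne k'$. The $\chi^2$ divergence of the mixture in (c) from $\P_{G_0}$ is therefore
\begin{equation}\label{chi}
K^{-2}\sum_k\{(1+\E e_k^2)^N-1\}\le K^{-1}e^{\Theta},\qquad\Theta:=NK^{-1}\max_k\E\chi_k(s)^2.
\end{equation}
It suffices to arrange that $\Theta\le\frac12\log K$.

We use two bounds for $\chi_k$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{b1}
\chi_k(f)^2\le\int f^2\,\d\mu.
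\end{equation}
Next, let $\sigma=\delta_0|c|n^{-1/2}$ be as in Lemma \ref{l:lr}, and put $v:=\sigma/h$. Suppose that $f$ vanishes outside $[-r,r]$, where $r\le v\wedge1$, and is $\mu$-orthogonal to the polynomials of degree less than $d$. Then
\begin{equation}\label{b2}
\chi_k(f)^2\le Cr^{-\varrho}\Big(\int|f(z)|\,|z/v|^d\,\d\mu(z)\Big)^2.
\end{equation}
To see this, restrict the integral in the denominator to $[-r,r]$, which has mass $r^\varrho$. Jensen's inequality gives
$$\chi_k(f)^2\le r^{-\varrho}\sup_{|a_0-x_k|\le rh}\Big\|\int\frac{p_{x_k+hz}}{p_{a_0}}f(z)\,\d\mu(z)\Big\|_{L^2(p_{a_0})}^2.$$
Expand $p_a/p_{a_0}$ in powers of $a-x_k$. By Lemma \ref{l:lr} and Cauchy's formula on the circle $|a-x_k|=2\sigma$, the $j$th coefficient has $L^2(p_{a_0})$ norm at most $C(2\sigma)^{-j}$. The terms with $j<d$ integrate to zero. For $|z|\le v$, the sum of the others has norm at most $C|z/v|^d$. This proves \eqref{b2}.

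By A$_2$ we also have
\begin{equation}\label{vtail}
\P(v\le y)\le\min\{1,C(yh\sqrt n)^\kappa\},\qquad y>0.
\end{equation}
Below, $\tau_0\in(0,1)$ is a small constant, and the constants in the bounds for $\Theta$ do not depend on it.

\smallskip
\noi{\bf Case $\kappa>\varrho$.} Fix an integer $d>\kappa/2$. Let $s$ be the orthogonal polynomial of degree $d$ for $\mu$, scaled so that $\max_{[-1,1]}|s|=1$. By \eqref{b1} and \eqref{b2}, $\chi_k(s)^2\le C\min(1,v^{-2d})$. By \eqref{vtail}, $\E\chi_k(s)^2\le C(h\sqrt n)^\kappa$. Take $K:=\lceil1/(\tau_0\eps)\rceil$. Then
$$\Theta\le CNn^{\kappa/2}K^{-1-\kappa/\varrho}\le C\tau_0\log N,\qquad\log K\ge\frac{\varrho\log N}{2(\varrho+\kappa)}.$$
So (c) holds for small $\tau_0$. The distance $\|G_k-G_0\|$ is a fixed positive multiple of $1/K$, which gives (a).

\smallskip
\noi{\bf Case $\kappa=\varrho$.} Here we perturb about $\log N$ scales at once. Take
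$$K:=\lceil N^{1/4}\rceil,\qquad\tau^\varrho:=\tau_0KN^{-1/2}n^{-\varrho/4},\qquad s(z):=\sign(z)\min\{1,(\tau/|z|)^\varrho\}.$$
Then
$$|G_k(x_k)-G_0(x_k)|=\frac{\lambda_0\tau^\varrho}{2K}(1+\log\tau^{-\varrho})\ge\frac{\lambda_0\tau_0}{10}\,\eps,$$
which gives (a).

Split $s$ at $|z|=r:=v\wedge1$. By \eqref{b1}, the outer part has squared seminorm at most $\tau^{2\varrho}v^{-\varrho}$. The inner part is odd, and $\int_{-r}^r|s(z)z|\,\d\mu\le\tau^\varrho r$. So \eqref{b2} with $d=1$ bounds its squared seminorm by $C\tau^{2\varrho}r^{2-\varrho}v^{-2}\le C\tau^{2\varrho}v^{-\varrho}$. Also $\int s^2\,\d\mu\le2\tau^\varrho$. Altogether,
$$\chi_k(s)^2\le C\tau^{2\varrho}(v\vee\tau)^{-\varrho}.$$
Since $(\tau h\sqrt n)^\varrho\ge1/N$ for large $N$, \eqref{vtail} gives
$$\E(v\vee\tau)^{-\varrho}=\varrho\int_\tau^\infty\P(v\le y)y^{-\varrho-1}\,\d y\le C(h\sqrt n)^\varrho\log N.$$
Hence $\Theta\le CNK^{-2}\tau^{2\varrho}n^{\varrho/2}\log N=C\tau_0^2\log N$, and (c) holds for small $\tau_0$.

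\smallskip
For the final assertion, apply (c) to the test that rejects $G_0$ when $\|\check G-G_0\|\ge\eps/(2C)$. \hfill$\Box$

\section{Minimal panel length and goodness-of-fit testing}

\begin{cor}\label{c:main}
Let A$_1$--A$_4$ hold and let $N,n\to\infty$. Consider the following statements.
\begin{itemize}
\item[(i)] $n/n_*\to\infty$, with $n_*$ given by \eqref{rate}.
\item[(ii)] Some estimator $\check G$ satisfies $N^{1/2}\|\check G-\widehat G_N\|\to0$ in probability, uniformly over $G\in\HH$.
\item[(iii)] Some estimator $\check G$ satisfies $N^{1/2}(\check G-G^{(N)})\Rightarrow W_G$ under $\P_{G^{(N)}}$, whenever $G^{(N)}\in\HH$ and $\|G^{(N)}-G\|\to0$.
\end{itemize}
Then (i) implies (ii), and (ii) implies (iii). If the $\xi_i(t)$ are normal, all three are equivalent.
\end{cor}

\noi{\sc Proof.} Assume (i), and keep only the first $n\wedge\lfloor N^{1/\varrho}\rfloor$ periods. This length satisfies both (i) and \eqref{range}, so Theorem \ref{t:up} gives (ii). Statement (iii) follows from (ii) and Donsker's theorem, since $N^{1/2}(\widehat G_N-G^{(N)})$ is a uniform empirical process composed with $G^{(N)}$.

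Suppose that the $\xi_i(t)$ are normal, (iii) holds and (i) fails. Along a subsequence, the d.f.s of Theorem \ref{t:low} satisfy $N^{1/2}\|G_k-G_0\|\ge3\epsilon$ for some $\epsilon>0$. Reject $G_0$ if $N^{1/2}(\check G-G_0)$ oscillates by more than $\epsilon$ on some interval of length $1/K$. By (iii), Theorem \ref{t:low}(b) and the continuity of $W_{G_\infty}$, the rejection probability under $G_0$ tends to zero. For the same reason and by Theorem \ref{t:low}(a), it tends to one under $G_{k}$, for any sequence of indices $k\ge1$. This contradicts Theorem \ref{t:low}(c). \hfill$\Box$

\begin{rem}\label{r:none}{\rm
The d.f.s in \eqref{Gk} are supported in $[-1/2,1/2]$, so they satisfy the assumptions of \cite{LPPS}. Moreover, the proof of Theorem \ref{t:low} does not use the lower bound on $\P(|c_i|\le u)$. For $(b_i,c_i)=(0,1)$ it therefore applies with every $\kappa$, and (iii) forces $n\ge N^{1/\varrho-o(1)}$. The same holds for $b_i=0$ and any law of $c_i$, since such a panel can be simulated from the one with $c_i=1$. Thus, for Gaussian $\xi_i$, small $c_i$ lower the exponent only when a common shock is present.}
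\end{rem}

The threshold $n_*$ also governs the simple Beta hypothesis considered in \cite{LPPS}.

\begin{cor}
Let A$_1$--A$_4$ hold with $\varrho=1$, and let $N,n\to\infty$. Let $G_0$ be a Beta d.f.\ with both parameters larger than one, whose density has maximum less than $L$. Call a sequence of alternatives $G^{(N)}\in\HH$ \emph{separated} if $N^{1/2}\|G^{(N)}-G_0\|\to\infty$.
\begin{itemize}
\item[(a)] If $n/n_*\to\infty$, the Kolmogorov--Smirnov test based on the estimator in Corollary \ref{c:main}(ii), with the classical critical values, has the nominal asymptotic size. It is consistent against every separated sequence.
\item[(b)] If $n/n_*\to0$ and the $\xi_i(t)$ are normal, then for every sequence of tests there is a separated sequence against which the power exceeds the size by at most $o(1)$.
\end{itemize}
\end{cor}

\noi{\sc Proof.} Part (a) follows from Corollary \ref{c:main} and the same properties of the test based on $\widehat G_N$. For (b), note that when $\varrho=1$ the measure $K^{-1}\sum_k\mu_k$ is uniform on $[1/4,1/2]$. The Beta density is bounded below there. So for small $\lambda_0$, the d.f.\ $G_0$ has the form \eqref{Gk} with a different $G_*$. The densities of $G_k$ and $G_0$ differ by at most $4\lambda_0$, hence $G_k\in\HH$ for small $\lambda_0$. The rest of the proof of Theorem \ref{t:low} does not involve $G_*$. Its parts (a) and (c) give the claim, because $N^{1/2}\eps\to\infty$. \hfill$\Box$

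\begin{rem}{\rm
Assumptions A$_1$ and A$_2$ are stronger than the moment conditions in \cite{LPPS}. We do not treat heavy-tailed shocks, the range $\kappa<\varrho$, or adaptation to $\varrho,L,\kappa,Q$. The estimator \eqref{est} is designed to attain the threshold, and we make no claim about its performance in moderate samples.}
\end{rem}

\section{Appendix: auxiliary lemmas and remaining proofs}

By a \emph{linear process} we mean a sum $P(t)$ of moving averages, with nonrandom coefficients, of finitely many of the sequences $\eta,\xi_1,\xi_2,\dots$. Let $|P|_1$ be the sum of the absolute values of all its coefficients. We apply the next lemma conditionally on the $(a_i,b_i,c_i)$.

\begin{lemma}\label{l:hw}
Let $P,P'$ be linear processes, $I$ an interval of $r$ integers, and $0<\tau\le1$. Then
$$\P\big(|\ave_{t\in I}P(t)P'(t)-\E P(0)P'(0)|>\tau|P|_1|P'|_1\big)\le2e^{-r\tau^2/C}.$$
\end{lemma}

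\noi{\sc Proof.} Let $Z$ have independent centred coordinates with $\E e^{Z_j^2/Q}\le2$. The Hanson--Wright inequality \cite[Theorem 1.1]{RV} states that
$$\P(|Z^\top AZ-\E Z^\top AZ|>y)\le2\exp\{-C^{-1}\min(y^2/\|A\|_{\rm HS}^2,\,y/\|A\|_{\rm op})\}.$$
For finite moving averages, $\sum_{t\in I}P(t)P'(t)$ is such a form. Its matrix has rank at most $r$ and, by Young's inequality, operator norm at most $|P|_1|P'|_1$. This proves the claim in that case. The general case follows by truncation. \hfill$\Box$

\medskip
\noi{\sc Proof of Proposition \ref{p:ls}.} Given $(a,b,c)$, the $\zeta(t)$ are i.i.d.\ and sub-Gaussian, with variance at least $1/Q$. Write $\widehat a-a=\Sigma_1/\Sigma_0$, where
$$\Sigma_1:=\sum_{t=2}^mX(t-1)\zeta(t),\qquad\Sigma_0:=\sum_{t=2}^mX(t-1)^2\ge\frac14\sum_{t=2}^{m-1}\zeta(t)^2.$$
By Lemma \ref{l:hw}, $\Sigma_0\ge n/C$ except with probability $2e^{-n/C}$. Successive conditioning gives a constant $C_2$ with $\E\exp(y\Sigma_1-C_2y^2\Sigma_0)\le1$ for all real $y$. Take $y=\pm\tau/(2C_2)$. On the event $\pm\Sigma_1>\tau\Sigma_0$, the exponent is at least $\tau^2\Sigma_0/(4C_2)$. Markov's inequality completes the proof. \hfill$\Box$

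\medskip
\noi{\sc Proof of Proposition \ref{p:proxy}.} All sample moments here are over $2\le t\le m$. Define $\delta$ by $L(3\delta)^\varrho=1/8$. Call a pair of units \emph{admissible} if $|\widehat a_i|,|\widehat a_j|\le1-2\delta$ and $|\widehat a_i-\widehat a_j|\ge2\delta$. Outside a negligible event, $|\widehat a_i-a_i|\le\delta/2$ for all $i\in S_1\cup S_2$. Every admissible pair then satisfies
\begin{equation}\label{adm}
|a_i|,|a_j|\le1-\delta,\qquad|a_i-a_j|\ge\delta.
\end{equation}
Let $x_0$ be a median of $G$. The intervals $[-1+3\delta,x_0-2\delta]$ and $[x_0+2\delta,1-3\delta]$ each have mass at least $1/4$. Also $M\nu_0^\kappa\asymp\ell\to\infty$. So with probability tending to one, each of $S_1,S_2$ contains an admissible pair with $|c_i|,|c_j|\le\nu_0$.

\smallskip
\emph{Finding such pairs.} Let $\widehat\Sigma_{ij}$ be the sample second moment matrix of
$$(X_i(t),X_i(t-1),X_j(t),X_j(t-1)),$$
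and let $\Sigma_{ij}$ be its expectation given the coefficients and loadings. Assume \eqref{adm}, and let $P$ be a linear combination of the four coordinates. Its transfer functions with respect to $\eta,\xi_i,\xi_j$ have the form $q(z)/\{(1-a_iz)(1-a_jz)\}$ with $\deg q\le2$. The coefficient sequence of such a function has $\ell^1$ norm at most $\sqrt3\,\delta^{-2}|q|$ and $\ell^2$ norm at least $|q|/4$, where $|q|$ is the Euclidean norm of the coefficients of $q$. Hence $|P|_1^2\le C\E P^2$. Apply Lemma \ref{l:hw} to an orthonormal basis of these combinations. Outside a negligible event, simultaneously for all pairs satisfying \eqref{adm},
\begin{equation}\label{gram}
\tfrac12\Sigma_{ij}\le\widehat\Sigma_{ij}\le2\Sigma_{ij}.
\end{equation}

Let $P$ have unit coefficient vector $(\alpha,\alpha')\in\mathbb R^2\times\mathbb R^2$. Its $\xi_i$-component gives $\E P^2\ge c_i^2|\alpha|^2/4$. The triangle inequality gives $(\E P^2)^{1/2}\ge|\alpha'|/(2\sqrt Q)-C|\alpha|$. Use the second bound when $|\alpha|$ is below a small constant, and the first otherwise. This gives $\E P^2\ge c_i^2/C$, and by symmetry
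$$\lambda_{\min}(\Sigma_{ij})\ge(c_i^2+c_j^2)/C.$$
If $|c_i|,|c_j|\le\nu_0$, the combination $b_j\zeta_i(t)-b_i\zeta_j(t)$ shows that $\lambda_{\min}(\Sigma_{ij})\le C\nu_0^2$.

In each of $S_1,S_2$, choose the admissible pair that minimizes $\lambda_{\min}(\widehat\Sigma_{ij})$. Rename the chosen pairs $(1,2)$ and $(3,4)$. By \eqref{gram}, with probability tending to one, both pairs satisfy \eqref{adm} and
\begin{equation}\label{pure}
|c_i|\le C\nu_0,\qquad b_i^2\ge1/(2Q),\qquad i=1,2,3,4.
\end{equation}

\smallskip
\emph{Estimating their coefficients.} Put $\rho:=b_1/b_2$. Then
$$X_1(t)=a_1X_1(t-1)-\rho a_2X_2(t-1)+\rho X_2(t)+\{c_1\xi_1(t)-\rho c_2\xi_2(t)\}.$$
Estimate this regression by instrumental variables, with instruments $X_1(t-1)$, $X_2(t-1)$ and $X_3(t)$. Let $\widetilde a_1$ be the first estimated coefficient. The instruments are uncorrelated with the error in braces, which has $|\cdot|_1\le C\nu_0$.

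The population cross-moment matrix of instruments and regressors has bounded entries. Replacing the regressor $X_2(t)$ by $\zeta_2(t)$ preserves its determinant and makes it block triangular. The determinant is therefore $b_2b_3$ times the determinant of the covariance matrix of $(X_1(t),X_2(t))$. That covariance matrix dominates its $\eta$-part, whose determinant is
$$\frac{b_1^2b_2^2(a_1-a_2)^2}{(1-a_1^2)(1-a_2^2)(1-a_1a_2)^2}\ge\frac1C.$$
So the cross-moment matrix has a bounded inverse.

Apply Lemma \ref{l:hw} with $\tau=\ell n^{-1/2}\to0$ to all the sample moments involved. The exceptional events are negligible. We may therefore take a union over all triples of distinct units of $S_1\cup S_2$ with $|a_i|\le1-\delta$ that satisfy \eqref{pure} and whose first two members satisfy \eqref{adm}. This covers the selected triple and gives
$$|\widetilde a_1-a_1|\le C\nu_0\ell n^{-1/2}.$$
Define $\widetilde a_3$ in the same way from the triple $(3,4,1)$. It obeys the same bound.

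\smallskip
\emph{The proxies.} Set $b':=b_1$, $b'':=b_3$ and, for $m<t\le n$,
\begin{gather*}
\eta'(t):=X_1(t)-\widetilde a_1X_1(t-1),\qquad\eta''(t):=X_3(t)-\widetilde a_3X_3(t-1),\\
\Delta(t):=\{c_1\xi_1(t)+(a_1-\widetilde a_1)X_1(t-1)\}\,\1(|\xi_1(t)|\le\ell,\ |X_1(t-1)|\le\ell).
\end{gather*}
Outside a negligible event, $|\xi_i(t)|\le\ell$ and $|X_i(t)|\le\ell$ for all $1\le t\le n$ and all units with $|a_i|\le1-\delta$. This proves (b).

Let $\Omega$ be the event on which the selected units satisfy \eqref{adm} and \eqref{pure}, the bounds for $\widetilde a_1$ and $\widetilde a_3$ hold, and $|\xi_3(t)|,|X_3(t)|\le\ell$ for $1\le t\le n$. Then (a) and all but the last bound in (c) are immediate. The selection is $\A_m$-measurable. So for $t>m$, the shock $\xi_1(t)$ is independent of $\A_{t-1}$ and has its original law. Its mean after truncation at $\ell$ is $O(e^{-\ell^2/C})$. Hence, on $\Omega$,
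$$|\E[\Delta(t)\mid\A_{t-1}]|\le C\nu_0e^{-\ell^2/C}+C\nu_0\ell^2n^{-1/2}\le\nu n^{-1/2}.$$
This completes the proof. \hfill$\Box$

\begin{lemma}\label{l:lr}
In the setting of Theorem \ref{t:low}, let $\eta$ satisfy \eqref{eta}. There is a constant $\delta_0>0$ with the following property. Put $\sigma:=\delta_0|c|n^{-1/2}$. For $a_0\in[1/4,1/2]$, the density $p_a$ extends analytically in $a$ to the complex disc $|a-a_0|\le4\sigma$, and $\|p_a/p_{a_0}\|_{L^2(p_{a_0})}\le C$ on that disc.
\end{lemma}

\noi{\sc Proof.} Take $\delta_0$ so small that the disc lies in $|a|\le5/8$. The ratio $p_a/p_{a_0}$ is the product of a factor for $X(1)$ and a factor for the transitions. It suffices to bound the fourth moment of each under $p_{a_0}$. Under that law, $X(t)=b\sum_{j\ge0}a_0^j\eta(t-j)+cZ(t)$, where $Z(t)$ is centred normal with variance at most $4/3$.

The law of $X(1)$ is normal with mean $b\Lambda(a)$ and variance $c^2/(1-a^2)$, where $\Lambda(a):=\sum_{j\ge0}a^j\eta(1-j)$. By \eqref{eta}, $|\Lambda|\le\sqrt{17n}$ on $|a|\le3/4$. Cauchy's estimate gives $|\Lambda(a)-\Lambda(a_0)|\le C\delta_0|c|$ on the disc. The first factor is therefore analytic, with modulus at most $C\exp\{C\delta_0(1+Z(1)^2)\}$. Its fourth moment is bounded for small $\delta_0$.

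Put $y:=(a-a_0)/c$, $\Sigma_1:=\sum_{t=2}^nX(t-1)\xi(t)$ and $\Sigma_0:=\sum_{t=2}^nX(t-1)^2$. The second factor is $\exp(y\Sigma_1-y^2\Sigma_0/2)$. For real $x$ we have $\E\exp(x\Sigma_1-x^2\Sigma_0/2)=1$. Use this with $x=8\operatorname{Re}y$, together with the Cauchy--Schwarz inequality. The fourth absolute moment is then at most
$$\{\E\exp(36|y|^2\Sigma_0)\}^{1/2}\le\{\E\exp(576\,\delta_0^2\Sigma_0/n)\}^{1/2}.$$
By \eqref{eta}, $\Sigma_0/n\le34Q+2Qn^{-1}\sum_{t=1}^nZ(t)^2$. Jensen's inequality now bounds the last expectation when $\delta_0$ is small. \hfill$\Box$

\end{document}
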